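# The Worst-case Communication Overhead of Data Shuffling at Every Level of Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed learning, a master node reassigns $N$ data points among $K$ workers after each pass over the data. Attia and Tandon showed that, without excess storage, the optimal worst-case overhead of this step is $(K-1)N/K$. Elmahdy and Mohajer extended their theorem to every amount of uncoded storage. Both lower bounds come from shuffles that pass whole batches around a cycle and do not mix the data.

We determine the worst-case overhead as a function of both the storage and the mixing. For every concave integer constraint on the number of points that a worker receives from any $u$ others, we give the exact optimum, for all $N$, $K$ and amounts of uncoded storage. The two earlier theorems are the unconstrained case. For example, if no worker passes more than a fraction $1/D$ of its batch to any one other worker, the optimum without excess storage is $N-\frac{D+1}{2}\cdot\frac NK$. One explicit linear scheme attains all these optima. For unconstrained shuffles, we also extend the converse from uncoded storage to arbitrary codes within each batch.

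## I. Introduction

Iterative learning algorithms benefit from regrouping their data between passes. When the data is spread over several workers, each regrouping has to be communicated. Coding reduces this cost, because the points that a worker gives up are side information about what the others need.

Let $n=N/K$ be the batch size. Attia and Tandon [1] proved that the optimal worst-case overhead is $N-n$ when each worker stores only its batch. If each worker stores $(m+1)n$ uncoded points, with $m$ an integer, the optimum is $n(K-1-m)/(m+1)$. The lower bound is due to Attia and Tandon [2], and the matching scheme to Elmahdy and Mohajer [3].

The hard instances behind these results move every batch intact. In a random shuffle, by contrast, one worker passes only $n/K$ points to another on average. We therefore ask for the worst case among shuffles that mix the batches to a prescribed degree.

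***Main Contributions:***

- We describe the mixing of a shuffle by a *profile*. We construct a scheme that adapts to the profile, with a storage placement that does not depend on it.
- We prove a matching lower bound, and so obtain the exact worst-case overhead for every profile and every amount of uncoded storage. Without excess storage, the result holds among all codes.
- For unconstrained shuffles, we show that the trade-off of [2], [3] remains optimal when workers may store arbitrary, possibly nonlinear, functions of the individual batches.

***Related work:*** Coded shuffling was introduced by Lee et al. [4]. Besides the worst case, [3] settles every shuffle when $N=K$. For $N>K$ it splits a shuffle into permutations and codes them separately, whereas we code them jointly.

Without excess storage, a standard method saves one transmission for each cycle in an arc-disjoint cycle packing of the shuffle [5], [6]. Alon, McDiarmid and Molloy [7] conjectured that every $D$-regular digraph without parallel arcs has $\binom{D+1}{2}$ arc-disjoint cycles, and proved a bound of $\varepsilon D^2$. Our code achieves the saving that this conjecture would give, without assuming or proving it.

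Several ingredients are borrowed. The placement and its update are those of [3], which builds on [2] and [8]. Without excess storage, our encoder is the transpose of the rigidity matrix of a bar framework [9]. Parity relations like those we use to shorten the broadcast occur in determinant codes for distributed storage [10] and in their exterior-algebra description [11]. Theorem 2 uses the averaged acyclic bound of [12], [13], which was applied to cyclic shuffles in [2]. Theorem 4 adapts the second converse of Yu, Maddah-Ali and Avestimehr [14].

## II. System Model

A master holds $N=nK$ independent, uniformly distributed data points of $d$ bits each. It is connected to $K\ge2$ workers by a noiseless shared link. We write $[K]=\{1,\dots,K\}$.

At epoch $t$, the points are partitioned into batches $A_1^t,\dots,A_K^t$ of size $n$. Worker $k$ is the *owner* of the points in $A_k^t$. Its storage $Z_k^t$ has at most $sd$ bits and contains $A_k^t$. Throughout,
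$$s=(m+1)n,\qquad 0\le m\le K-1,$$
where $m$ need not be an integer.

When the next partition is revealed, the master broadcasts a message $X$ of $Rd$ bits. Each worker must compute $Z_k^{t+1}$, and hence $A_k^{t+1}$, from $(Z_k^t,X)$ without error. All operations may depend on the partitions revealed so far, but not on future ones. The initial placement is free.

Storage is *uncoded* if every $Z_k^t$ is a subset of the data bits. At $s=n$ this is no restriction, since the batch fills the storage.

As in [1], a shuffle has the *shuffle matrix* $S_{i,j}=|A_i^t\cap A_j^{t+1}|$, whose rows and columns sum to $n$. Let $\mathcal C$ be a set of shuffle matrices that is closed under renaming the workers. We define $R^*(\mathcal C,s)$ as the infimum, over $d$ and over schemes with uncoded storage, of the largest overhead incurred along any sequence of shuffles from $\mathcal C$. Encoders and decoders are arbitrary.

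We write $\langle S\rangle$ for the set of renamings of $S$. Thus $R^*(\langle S\rangle,n)$ is the per-shuffle optimum studied in [1].

## III. Properties of Spread Shuffles

**Definition 1 (Profile).** A profile is a sequence of integers $\lambda_1\ge\dots\ge\lambda_{K-1}\ge0$ with sum at most $n$. Its partial sums are $L(u)=\lambda_1+\dots+\lambda_u$, with $L(0)=0$.

**Definition 2 (Spread Shuffle).** A shuffle is *$\lambda$-spread* if
$$\sum_{i\in I}S_{i,k}\le L(|I|)\qquad\text{for all }k\in[K],\ I\subseteq[K]\setminus\{k\}.\tag{1}$$
The set of such matrices is denoted by $\mathcal C_\lambda$.

The profile $(n,0,\dots,0)$ allows every shuffle. The profile with $L(u)=\min(ub,n)$ allows exactly the shuffles in which no worker passes more than $b$ points to any one other worker.

For $1\le\ell\le\lambda_1$, let $D_\ell=|\{u:\lambda_u\ge\ell\}|$, so that $1\le D_\ell\le K-1$. Counting the pairs $(v,\ell)$ with $v\le u$ and $\ell\le\lambda_v$ gives
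$$\sum_{\ell=1}^{\lambda_1}\min(u,D_\ell)=L(u).\tag{2}$$

The next claim is a form of the Gale–Ryser theorem.

**Claim 1 (Layering).** *The points that change owner in a $\lambda$-spread shuffle can be partitioned into $\lambda_1$ layers so that, in layer $\ell$, each worker receives at most $D_\ell$ points, all from distinct owners.*

*Proof.* Treat each recipient $k$ separately. Build a network with an arc of capacity $S_{i,k}$ from the source to each owner $i\ne k$, an arc of capacity $1$ from each owner to each layer, and an arc of capacity $D_\ell$ from layer $\ell$ to the sink. Consider a cut whose source side contains exactly the owners in $I$. By (2) and (1), its capacity is at least
$$\sum_{i\notin I\cup\{k\}}S_{i,k}+\sum_\ell\min(|I|,D_\ell)\ \ge\ \sum_{i\ne k}S_{i,k}.$$
Hence an integral flow saturates all source arcs. This flow assigns the incoming points of worker $k$ to layers as required. ∎

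**Definition 3 (Weights).** For $u\in[K-1]$ and an integer $0\le m\le K-1$, let
$$\omega_m(u)=\frac{\binom{u-1}{m}}{\binom{K-1}{m}}=\frac{\binom{K-1-m}{K-u}}{\binom{K-1}{K-u}},\tag{3}$$
where $\binom ab=0$ for $b>a$. Extend $\omega_m(u)$ to real $m$ by linear interpolation, and put
$$F_m(\lambda)=\sum_{u=1}^{K-1}L(u)\,\omega_m(u).$$

The second expression in (3) shows that $\omega_m(u)$ is convex and nonincreasing in $m$.

We also need an identity for integers $m\geq 0$ and $1\le D\le K-1$. Writing $\min(u,D)=\sum_{r=1}^D\mathbf 1[u\ge r]$ gives
$$\sum_{u=1}^{K-1}\min(u,D)\binom{u-1}{m}=\sum_{r=1}^{D}\left[\binom{K-1}{m+1}-\binom{r-1}{m+1}\right]=D\binom{K-1}{m+1}-\binom{D}{m+2}.\tag{4}$$

## IV. Main Results

**Theorem 1.** *For every profile $\lambda$,*
$$R^*(\mathcal C_\lambda,s)\le F_m(\lambda).$$
*The bound is achieved by a linear scheme whose placement and update rules do not depend on $\lambda$.*

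**Theorem 2.** *For every shuffle matrix $S$ and every ordering $\sigma$ of the workers,*
$$R^*(\langle S\rangle,s)\ge\sum_{1\le i<j\le K}S_{\sigma_i,\sigma_j}\,\omega_m(j-1).$$

At $m=0$, this is Theorem 2 of [1]. Our main result is that the two bounds meet on every class $\mathcal C_\lambda$.

**Theorem 3.** *For all $K\ge2$, $n\ge1$, profiles $\lambda$ and storage sizes $s=(m+1)n\in[n,N]$,*
$$R^*(\mathcal C_\lambda,s)=\sum_{u=1}^{K-1}(\lambda_1+\dots+\lambda_u)\,\omega_m(u).\tag{5}$$
*In particular, let $m$ be an integer and let $n=bD$ with integers $b\geq 1$ and $1\le D\le K-1$. Over the shuffles with $S_{i,j}\le b$ for all $i\ne j$, the optimal worst-case overhead is*
$$n\,\frac{K-1-m}{m+1}-b\,\frac{\binom{D}{m+2}}{\binom{K-1}{m}}.\tag{6}$$
*Without excess storage, it equals $N-n(D+1)/2$.*

The case $D=1$, $m=0$ is the main theorem of [1]. The case $D=1$ with general $m$ is the trade-off of [2], [3]. The value (6) is strictly smaller than that trade-off exactly when $D\ge m+2$. For fixed $m$, with $K\to\infty$ and $D/K\to\delta$, the ratio of the two tends to $1-\delta^{m+1}/(m+2)$.

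**Remark 1.** The earlier per-shuffle schemes can be better on particular shuffles, but they do not attain (6) over the class.

- Let $K$ be odd and $m=0$. Suppose that each worker passes $b$ points to each of the next $D=(K-1)/2$ workers in cyclic order. No pair exchanges points in both directions, so Theorem 1 of [1] gives $N-n$. The optimum is $N-n(K+1)/4<3N/4$.
- In [3], a permutation with $\gamma$ cycles costs $\big[\binom{K-1}{m+1}-\binom{\gamma-1}{m+1}\big]\big/\binom{K-1}{m}$. Take $K=7$, $n=5$, $b=1$ and $m=1$, with every point moving. Then $\gamma\le3$, so every decomposition into permutations costs at least $70/6$. Formula (6) gives $65/6$.

For unconstrained shuffles, the assumption of uncoded storage can be weakened. Call storage *batch-separable* if $Z_k^t=(A_k^t,(Z_{k,j})_{j\ne k})$, where each $Z_{k,j}$ is an arbitrary function of $A_j^t$.

**Theorem 4.** *Among schemes with batch-separable storage, the optimal worst-case overhead over all shuffles is $n(K-1-m)/(m+1)$ at integers $m$, and is linear between consecutive integers.*

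## V. Proof of Theorem 1 (Upper bound)

The source of the saving is already visible in a small case.

---

***Example 1:*** Let $K=5$, $N=10$ and $s=2$, and suppose that every worker receives its two new points from two different workers. Regard the points as field elements. Give worker $k$ the vector $\psi_k=(\alpha_k,\alpha_k^2)$, with the $\alpha_k$ distinct. Writing $x:j\to k$ for a point that moves from $j$ to $k$, define
$$Y_p=\sum_{x:\,j\to p}x\,(\psi_p-\psi_j)+\sum_{x:\,p\to k}x\,(\psi_p-\psi_k).$$

Worker $p$ knows the second sum. No three of the $\psi_k$ are collinear, so the first sum determines its two new points.

The vectors $Y_1,\dots,Y_5$ contain ten symbols, but they always satisfy
$$\sum_pY_p=0,\qquad\sum_p\det(\psi_p,Y_p)=0.$$
Indeed, a point $x:j\to k$ contributes opposite vectors to $Y_j$ and $Y_k$, and it contributes $x\det(\psi_k-\psi_j,\psi_k-\psi_j)=0$ to the second sum.

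The first relation saves two symbols and gives the overhead $N-n=8$ of [1]. The second saves one more, so seven symbols suffice.

---

For the general scheme, first let $m$ be an integer. We may assume $m\le K-2$, since at $m=K-1$ every worker stores all the data. Fix a finite field $\mathbb F$ of characteristic two containing distinct elements $\alpha_1,\dots,\alpha_K$.

### A. Placement

Split a point $x$ with owner $j$ into $\binom{K-1}{m}$ pieces $x_T\in\mathbb F$, labeled by the $m$-subsets $T$ of $[K]\setminus\{j\}$. Longer points are handled symbol by symbol. The owner stores all the pieces, and a worker $p\ne j$ stores those with $p\in T$. Each worker therefore stores
$$n+(N-n)\frac{m}{K-1}=(m+1)n$$
points' worth of data.

Let $V=\{v\in\mathbb F^K:\sum_iv_i=0\}$. For each $j$, the vectors $e_i-e_j$ with $i\ne j$ form a basis of $V$. Hence the point $x$ is represented bijectively by
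$$\hat x=\sum_Tx_T\bigwedge_{i\in T}(e_i-e_j)\ \in\ {\textstyle\bigwedge^m}V.$$

Let $\iota_p$ be contraction with the $p$-th coordinate. This is the linear map that vanishes on scalars and satisfies
$$\iota_p(v\wedge y)=v_p\,y-v\wedge\iota_py\qquad(v\in V).\tag{7}$$
If $p\ne j$ and $p\notin T$, then $\iota_p$ annihilates $\bigwedge_{i\in T}(e_i-e_j)$. So for $p\neq j$, the value $\iota_p\hat x$ depends only on pieces that worker $p$ stores. The owner knows all of $x$. Consequently, *every worker $p$ knows $\iota_p\hat x$ for every point $x$.*

### B. Delivery of One Layer

Apply Claim 1, fix a layer $\ell$, and put $D=D_\ell$. Define
$$\psi_k=(\alpha_k,\alpha_k^2,\dots,\alpha_k^D)\in\mathbb F^D.$$
By the Vandermonde determinant, any $D+1$ or fewer of these vectors are affinely independent. The master forms
$$Y=\sum_{x:\,j\to k}\big((e_k-e_j)\wedge\hat x\big)\otimes(\psi_k-\psi_j)\ \in\ {\textstyle\bigwedge^{m+1}}V\otimes\mathbb F^D,\tag{8}$$
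where the sum runs over the points of the layer.

**Claim 2.** *Each worker can decode its incoming points in the layer from $Y$ and its storage.*

*Proof.* By (7),
$$(\iota_p\otimes\mathrm{id})Y=\sum_{x:\,j\to p}\hat x\otimes(\psi_p-\psi_j)-\sum_{x:\,p\to k}\hat x\otimes(\psi_k-\psi_p)-\sum_{x:\,j\to k}\big((e_k-e_j)\wedge\iota_p\hat x\big)\otimes(\psi_k-\psi_j).$$
Worker $p$ owns the points in the second sum, and it knows the third sum by Section V-A. It therefore obtains the first sum.

That sum has at most $D$ terms, and their owners $j$ are distinct. The vectors $\psi_p-\psi_j$ in it are thus linearly independent, so each coefficient $\hat x$ is determined. ∎

**Claim 3.** *The element $Y$ lies in a fixed subspace of dimension $D\binom{K-1}{m+1}-\binom{D}{m+2}$.*

*Proof.* Define $\Psi:V\to\mathbb F^D$ by $\Psi v=\sum_iv_i\psi_i$. This map is onto, because $D+1\le K$ and $\psi_1,\dots,\psi_{D+1}$ are affinely independent. Hence the linear map
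$$\mu:{\textstyle\bigwedge^{m+1}}V\otimes\mathbb F^D\to{\textstyle\bigwedge^{m+2}}\mathbb F^D,\qquad(v_0\wedge\dots\wedge v_m)\otimes g\mapsto\Psi v_0\wedge\dots\wedge\Psi v_m\wedge g$$
is also onto, and its kernel has the stated dimension.

Since $\Psi(e_k-e_j)=\psi_k-\psi_j$, the image of each term of (8) contains this factor twice and vanishes. Thus $Y\in\ker\mu$. ∎

The master broadcasts the coordinates of $Y$ in a fixed basis of $\ker\mu$.

### C. Storage Update

Suppose that $x$ has moved from $j$ to $k$. In every label containing $k$, replace $k$ by $j$. The labels are now the $m$-subsets of $[K]\setminus\{k\}$.

Worker $k$ stores the whole point, which it has decoded. Worker $j$, which had the whole point, keeps the pieces whose new labels contain $j$. All other workers keep the pieces they had. This restores the placement without further communication, so the scheme can be repeated indefinitely.

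### D. Total Overhead

Each point consists of $\binom{K-1}{m}$ symbols. Summing over the layers,
$$R=\sum_{\ell}\frac{D_\ell\binom{K-1}{m+1}-\binom{D_\ell}{m+2}}{\binom{K-1}{m}}\overset{(a)}{=}\sum_\ell\sum_{u=1}^{K-1}\min(u,D_\ell)\,\omega_m(u)\overset{(b)}{=}F_m(\lambda),$$
where $(a)$ uses (4) and $(b)$ uses (2).

For rational non-integer $m$, divide each point into two parts in the appropriate proportion, and use the schemes for $\lfloor m\rfloor$ and $\lceil m\rceil$. Both the storage and the overhead interpolate linearly. For irrational $m$, approach $m$ from below through rationals. This proves Theorem 1. ∎

## VI. Proof of Theorem 2 (Lower bound)

Fix a scheme for $\langle S\rangle$ with uncoded storage and worst-case overhead $R$, and consider its first shuffle. For a data bit $\beta$, let $T_\beta$ be the set of workers, other than its owner, that store it. The storage constraint gives
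$$\frac1{Nd}\sum_\beta|T_\beta|\le\frac{K(s-n)}{N}=m.\tag{9}$$

Take a shuffle in the class, with message $X$, and an ordering $\tau_1,\dots,\tau_K$ of the workers. Let $Q_j$ be the set of bits in the new batch of $\tau_j$ that none of $\tau_j,\dots,\tau_K$ stores. These sets are disjoint. Let $E$ consist of all the other bits.

Worker $\tau_j$ stores no bit of $Q_1,\dots,Q_j$. Its storage is therefore a function of $(E,Q_{j+1},\dots,Q_K)$, and together with $X$ it determines $Q_j$. Descending induction on $j$ shows that $(X,E)$ determines every $Q_j$. Hence
$$Rd\ge H(X\mid E)\ge H(Q_1,\dots,Q_K\mid E)=\sum_j|Q_j|.\tag{10}$$

We now average (10). Choose $\tau$ uniformly at random. Split the batch of each $\tau_i$ uniformly at random into parts of sizes $S_{\sigma_i,\sigma_1},\dots,S_{\sigma_i,\sigma_K}$, and assign the $j$-th part to $\tau_j$. The resulting matrix always belongs to $\langle S\rangle$.

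Consider a bit $\beta$ with $|T_\beta|=r$. With probability $S_{\sigma_i,\sigma_j}/N$, its owner is $\tau_i$ and its recipient is $\tau_j$. Given this event, the positions of the workers in $T_\beta$ form a uniform $r$-subset of $[K]\setminus\{i\}$. The bit belongs to $Q_j$ exactly when $i<j$ and all these positions are smaller than $j$. For $i<j$, the latter has probability
$$\binom{j-2}{r}\Big/\binom{K-1}{r}=\omega_r(j-1).$$
The bit is thus counted in (10) with probability $g(r)/N$, where
$$g(r)=\sum_{i<j}S_{\sigma_i,\sigma_j}\,\omega_r(j-1).$$

The function $g$ is convex and nonincreasing, so
$$R\overset{(a)}{\ge}\frac1{Nd}\sum_\beta g(|T_\beta|)\overset{(b)}{\ge}g\Big(\frac1{Nd}\sum_\beta|T_\beta|\Big)\overset{(c)}{\ge}g(m).$$
Here $(a)$ is the expectation of (10), $(b)$ is Jensen's inequality, and $(c)$ uses (9). This proves Theorem 2. ∎

## VII. Proof of Theorem 3

### A. Achievability

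Theorem 1 gives $R^*(\mathcal C_\lambda,s)\le F_m(\lambda)$.

### B. Converse

With indices taken modulo $K$, consider the circulant matrix
$$S_{i,i+u}=\lambda_u\quad(1\le u\le K-1),\qquad S_{i,i}=n-L(K-1).$$
Its rows and columns sum to $n$. The off-diagonal entries of each column are $\lambda_1,\dots,\lambda_{K-1}$, so $\langle S\rangle\subseteq\mathcal C_\lambda$. Moreover, $\sum_{i<j}S_{i,j}=L(j-1)$ for each fixed $j$. Theorem 2 with the natural ordering gives
$$R^*(\mathcal C_\lambda,s)\ge R^*(\langle S\rangle,s)\ge\sum_{j=2}^KL(j-1)\,\omega_m(j-1)=F_m(\lambda).$$
This proves (5). It also shows that the same circulant shuffle is the hardest in its class at every storage size.

Finally, the condition $S_{i,j}\le b$ with $n=bD$ corresponds to $L(u)=b\min(u,D)$. Substituting (4) into (5) gives (6). ∎

## VIII. Proof of Theorem 4

Uncoded storage is batch-separable, so achievability follows from Theorem 1 with $\lambda=(n,0,\dots,0)$.

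For the converse, fix a scheme with worst-case overhead $R$ and consider the first epoch, whose index we omit. Measure entropy in units of $nd$ bits, and put $r=R/n$. Let $a$ be the average of $H(Z_{k,j})$ over all pairs $k\ne j$. The batches are independent, so $a\le m/(K-1)$.

If a message $X$ delivers the whole batch $A_j$ to a worker $k\ne j$, then
$$0\le H(X\mid Z_k,A_j)=H(X\mid Z_k)-H(A_j\mid Z_k)\le r-1+H(Z_{k,j}).\tag{11}$$
Averaging gives $r\ge1-m/(K-1)$, which is the required bound for $K-2\le m\le K-1$.

Now fix an integer $1\le h\le K-2$, and put $q=K-1-h$. Define
$$C=(A_1,\dots,A_{h+1}),\qquad W_u=A_{h+1+u}\quad(u\in[q]).$$
For $l\in[h]$, let $X_l$ be the message for the shuffle that gives each worker $k$ the batch $A_{k+h+1-l}$, with indices modulo $K$. From $X_l$, worker $l+u$ decodes $W_u$, and each worker $k\le l$ decodes a batch in $C$ other than its own. Let $U_l=(X_l,\dots,X_h)$, with $U_{h+1}$ empty.

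Set $c(l,u)=H(W_u\mid U_l,W_{<u},C)$. By the chain rule,
$$\sum_{u=1}^qc(l,u)=q-H(U_l\mid C).\tag{12}$$
For $k=l+u$, the pair $(Z_k,U_l)$ determines $W_u$, so
$$\begin{aligned}c(l,u)&=H(Z_k\mid U_l,W_{<u},C)-H(Z_k\mid U_l,W_{\le u},C)\\&\le H(Z_k\mid U_{l+1},W_{<u},C)-H(Z_k\mid U_l,W_{\le u},C).\end{aligned}$$

For fixed $k$, these bounds telescope over the pairs with $l+u=k$. Their sum is at most $H(Z_k\mid U_k,C)$ if $k\le h$, and at most $H(Z_k\mid A_1,\dots,A_k)$ if $k>h$. Summing (12) over $l$ therefore yields
$$hq\le\sum_{k=1}^hH(Z_k,U_k\mid C)+\sum_{k=h+1}^{K-1}H(Z_k\mid A_1,\dots,A_k).\tag{13}$$

By separability and (11), the terms on the right satisfy
$$\begin{aligned}H(Z_k,U_k\mid C)&\le\sum_{j>h+1}H(Z_{k,j})+\sum_{l=k}^h\big(r-1+H(Z_{k,k+h+1-l})\big),\\H(Z_k\mid A_1,\dots,A_k)&=\sum_{j>k}H(Z_{k,j}).\end{aligned}$$
Insert these into (13) and average over all renamings of the workers. This gives
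$$hq\le\left(hq+\binom{q+1}{2}\right)a+\binom{h+1}{2}(r-1+a).\tag{14}$$

The right side increases with $a$, so we may replace $a$ by $m/(K-1)$. The resulting linear inequality in $(m,r)$ holds with equality at
$$\Big(h-1,\ \frac{K-h}{h}\Big)\qquad\text{and}\qquad\Big(h,\ \frac{K-1-h}{h+1}\Big).$$
It is therefore the required bound for $h-1\le m\le h$. Taking $h=1,\dots,K-2$ completes the proof. ∎

## IX. Conclusion

We determined the worst-case overhead of data shuffling for every mixing profile and every amount of uncoded storage. The gain from mixing comes from a parity relation: when each worker draws on $D$ distinct owners, $\binom{D}{m+2}$ symbols of the broadcast are redundant. Circulant shuffles show that no further saving can be guaranteed.

Without excess storage, the characterization holds among all codes. With excess storage, it holds for uncoded storage, and for batch-separable storage when the shuffles are unconstrained. We make no optimality claim for storage that combines different batches.
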